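\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,dsfont,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds 1}
\renewcommand{\P}{\mathds P}
\newcommand{\E}{\mathds E}
\newcommand{\R}{\mathds R}
\newcommand{\N}{\mathds N}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\tv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\Pois}{\mathsf{Pois}}
\newcommand{\da}{d_n^{\,\circ}}
\newcommand{\db}{d_n^{\,\circ\circ}}
\newcommand{\dc}{d_n^{\,\star\star}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\title{Poisson laws for non-Pareto points\\ below the critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

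\begin{document}
\maketitle

\begin{abstract}
Among $n$ independent uniform points in $[0,1]^{d_n}$, let $K^{(r)}$ count
those that dominate exactly $r$ others. Ilienko and Jin proved a Poisson limit
for the number of non-Pareto points in a bounded window around
$d_n=\frac2{\log2}\log n$. We determine how far below this window the Poisson
law persists. The whole sequence $(K^{(r)})_{r\ge1}$ is approximated in total
variation by independent Poisson variables, with the means of the Poissonized
model, if and only if $d_n-\gamma_1(\log n-\frac12\log\log n)\to\infty$, where
$\gamma_1\approx2.462$.

For $d_n\ge\log n$, we also find the sharp threshold for $(K^{(r)})_{r\ge2}$.
It is asymptotic to $\gamma_2\log n$ with $\gamma_2\approx2.192$, and it is
the threshold for each fixed $r\ge2$ as well. Between $\log n$ and the
transition window, these counts are asymptotically Gaussian and perfectly
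correlated. Finally, the unprojected marked point measure of non-Pareto points
admits Poisson approximation in total variation if and only if
$d_n-(\e\log n-\frac12\log\log n)\to\infty$. At this last threshold, we obtain
the limit laws for $r\ge2$ that Ilienko and Jin left open.
\end{abstract}

\section{Introduction and overview}

For $x,y\in\R^d$, write $y\preceq x$, and say that $x$ dominates $y$, if no
coordinate of $y$ exceeds the corresponding coordinate of $x$. The minimal
elements of a finite set in this order are its Pareto points. The other points
can be classified by how many members of the set they dominate.

Let $X_1,\ldots,X_n$ be independent and uniform in $[0,1]^d$. We write
$K_{n,d}$ for the number of Pareto points and $K_{n,d}^{(r)}$ for the number of
points dominating exactly $r$ others. In fixed dimension, the asymptotics of
the mean and variance of $K_{n,d}$ were found in \cite{BS66} and \cite{BCHL98},
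and a central limit theorem in \cite{BDHT05}.

When $d=d_n$ grows, comparable pairs become rare, and once $d_n$ is well above
$\log n$, a typical point is Pareto; see \cite{JZ23}. Bollob\'as and Brightwell
\cite{BoB95} found the thresholds for chains of a given length, and showed that
elements of every fixed degree at least two appear at a common threshold.
Ilienko and Jin \cite{IJ26} proved that $n-K_{n,d_n}$ converges in law to
$\Pois(2^{-c})$ if $d_n-\frac2{\log2}\log n\to c$, and that fixed coordinate
projections of the non-Pareto points then converge to Poisson point measures.
For $r\ge2$, they computed the limit of $\E K^{(r)}_{n,d_n}$ in a bounded window
around
\[\dc=\e\log n-\tfrac12\log\log n.\]
They left open the limiting distribution in this window, both for the counts
and for the projected point measures.

Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM26} subsequently found the
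weak limits of the total count $n-K_{n,d_n}$ below the critical dimension. As
$d_n/\log n$ increases, the fluctuations change from Gaussian to stable at about
$2.315$, and back to Gaussian at about $2.462$. In the second transition window,
the limit is the sum of a Gaussian and an independent stable variable.

We study the joint law of all the counts $K^{(r)}_{n,d_n}$ in total variation.
Theorem~\ref{thm:1} shows that they are approximately independent and Poisson
precisely when $d_n-\da\to\infty$, where $\da\approx2.462\log n$. The Poisson
law of \cite{IJ26} thus extends from a bounded number of non-Pareto points to
more than $n^{0.29}$ of them. The location of $\da$ and the weak limit of the
total count in its window are those of \cite[Theorem~2.4]{BIJM26}. What is new
is the approximation in total variation, simultaneously for all $r$, and its
failure for every other sequence of dimensions.

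The failure at $\da$ is due to $r=1$ alone. By Theorem~\ref{thm:2}, the counts
with $r\ge2$ remain independent and Poisson down to a new threshold
$\db\approx2.192\log n$, which does not depend on $r$. In the transition window
they acquire a common Gaussian component. Below the window, and at least down to
$\log n$, this component dominates, so that they become perfectly correlated.
Unlike the total count, they have no stable phase in this range.

Theorem~\ref{thm:3} concerns locations. The point measure of non-Pareto points,
with all $d_n$ coordinates retained and each point marked by the number of
points it dominates, is approximately Poisson precisely when
$d_n-\dc\to\infty$. Its part with marks at least two is approximately Poisson in
a larger range. Together with Theorem~\ref{thm:2}, this answers both questions
left open in \cite{IJ26}.

As noted in \cite{IJ26}, the Stein--Chen argument used there breaks down for
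$r\ge2$. We instead separate the dominating points from the dominated ones,
which turns the counts into conditionally independent Poisson variables. To
study their random parameters, we adapt the compensator decomposition, chaos
expansion and exponential tilting that \cite{BIJM26} applies to the total count.
The additional work consists of exact variance asymptotics and of estimates that
are summable in $r$.

\section{Main results}

We abbreviate $K^{(r)}=K^{(r)}_{n,d_n}$, with $K^{(r)}=0$ for $r\ge n$, and write
$N=\sum_{r\ge1}K^{(r)}$ for the number of non-Pareto points. Let $|x|$ be the
product of the coordinates of $x$, and set
\[p_r(t)=\e^{-t}\frac{t^r}{r!},\qquad
\mu_r=n\int_{[0,1]^{d_n}}p_r(n|x|)\d x.\]
Let $Z_r\sim\Pois(\mu_r)$, $r\ge1$, be independent, and let $Z=\sum_{r\ge1}Z_r$.
We denote by $\tv$ the total variation distance between the laws of two random
elements, and by $G,G_2,G_3,\ldots$ independent standard normal variables. As in
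\cite{IJ26}, conditions such as $d_n-\da\to c$ refer to subsequences.

Define
\[u=\frac{\log2}2,\qquad\gamma_1=\frac1{u-1-\log u}\approx2.4616,\qquad
\da=\gamma_1\bigl(\log n-\tfrac12\log\log n\bigr).\]
Let $Y_c$ be a stable variable of index $1/u-1\approx1.885$, independent of $G$,
with
\[\log\E\e^{\mathrm i\theta Y_c}=\frac{\e^{-c/\gamma_1}}{u\sqrt{2\pi\gamma_1}}
\int_0^\infty\bigl(\e^{\mathrm i\theta t}-1-\mathrm i\theta t\bigr)t^{-1/u}\d t.\]

\begin{theorem}\label{thm:1}
For an arbitrary sequence of dimensions $d_n\ge1$,
\begin{equation}\label{eq:main}
\tv\bigl((K^{(r)})_{r\ge1},(Z_r)_{r\ge1}\bigr)\to0
\quad\text{if and only if}\quad d_n-\da\to\infty.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}[(i)]
\item If $d_n-\da\to-\infty$ and $d_n\ge2.2\log n$, then $\tv(N,Z)\to1$.
\item If $d_n-\da\to c\in\R$, then $\tv(N,Z)\to\tv(G+Y_c,G)>0$.
\item If $d_n\ge\da$, then the distance in \eqref{eq:main}, and hence
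$\tv(N,Z)$, is at most $C(\e^{-\eps(d_n-\da)}+n^{-\eps})$, where $C,\eps>0$ are
absolute constants.
\end{enumerate}
\end{theorem}

The standard Poisson approximation of the binomial law gives
$\sum_{r\ge1}|\E K^{(r)}-\mu_r|\le4n2^{-d_n}$. Hence, in (i)--(iii), one may
equally take the $Z_r$ to have the exact means $\E K^{(r)}$.

The next theorem involves the following functions of $s>0$:
\[\gamma(s)=\frac{(s+\frac12)(s+1)}{s+\frac34},\qquad
\Delta(s)=\frac{(s+\frac12)^{-2}+(s+1)^{-2}}{2(s+1)^2},\qquad
W(s)=\frac{n^{2s+1}}{\bigl((s+\frac12)(s+1)\bigr)^{d_n}}.\]
The function $\gamma$ is increasing. For $d_n\ge\log n$, let $s_n$ solve
$\gamma(s_n)=d_n/\log n$. When $s_n<2$, put
\[v=\frac{W(s_n)}{2\pi d_n\sqrt{\Delta(s_n)}},\qquad
\sigma_r=\frac{s_n\Gamma(r-s_n)}{r!}\sqrt v,\qquad r\ge2.\]
Let $s_*\approx1.4702$ be the unique positive zero of the decreasing function
$\frac{2s+1}{2s+2}-\log(s+\frac34)$, and define
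\[\gamma_2=\gamma(s_*)\approx2.1920,\qquad\omega=s_*+\tfrac34,\qquad
\db=\gamma_2\log n-\frac{\log\log n}{2\log\omega}.\]
Convergence in distribution of sequences is meant in the finite-dimensional
sense.

\begin{theorem}\label{thm:2}\
\begin{enumerate}[(i)]
\item If $d_n-\db\to-\infty$ and $d_n\ge\log n$, then $\tv(K^{(r)},Z_r)\to1$ for
each fixed $r\ge2$, and
\[\Bigl(\frac{K^{(r)}-\mu_r}{\sigma_r}\Bigr)_{r\ge2}\xrightarrow d(G,G,\ldots).\]
\item If $d_n-\db\to c\in\R$, then
$\tv(K^{(r)},Z_r)\to\tv\bigl(\sqrt{1+\tau_r^2}\,G,G\bigr)>0$ for each fixed
$r\ge2$, and
\[\Bigl(\frac{K^{(r)}-\mu_r}{\sqrt{\mu_r}}\Bigr)_{r\ge2}\xrightarrow d
(G_r+\tau_rG)_{r\ge2},\]
where $\tau_r>0$ is given by
\[\tau_r^2=\frac{\omega^{-c}}{\sqrt{2\pi\gamma_2^3\Delta(s_*)}}\cdot
\frac{s_*^2\,\Gamma(r-s_*)^2}{r!\,\Gamma(r+1-\gamma_2)}.\]
\item If $d_n\ge\db$, then, with absolute constants $C,\eps>0$,
\[\tv\bigl((K^{(r)})_{r\ge2},(Z_r)_{r\ge2}\bigr)\le
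C\bigl(\e^{-\eps(d_n-\db)}+n^{-\eps}\bigr).\]
\end{enumerate}
\end{theorem}

In particular, for fixed $r\ge2$, the count $K^{(r)}$ is asymptotically normal
whenever $d_n\ge\log n$ and $d_n-\dc\to-\infty$. We make no claim about its
limit law for $d_n<\log n$.

For the last result, let $D_i$ be the number of other sample points dominated by
$X_i$, and consider the point measure
\[\Xi=\sum_{i=1}^n\delta_{(X_i,D_i)}\one\{D_i\ge1\}\]
on $[0,1]^{d_n}\times\N$. Let $\Pi$ be the Poisson point measure on this space
with intensity $np_r(n|x|)\d x$ at mark $r$. The subscript $\ge2$ indicates
restriction to the marks $r\ge2$.

\begin{theorem}\label{thm:3}\
\begin{enumerate}[(i)]
\item For an arbitrary sequence $d_n\ge1$, we have $\tv(\Xi,\Pi)\to0$ if and
only if $d_n-\dc\to\infty$.
\item If $d_n\ge2.49\log n$, then $\tv(\Xi_{\ge2},\Pi_{\ge2})\to0$.
\item Let $d_n-\dc\to c\in\R$, and project the locations in $\Xi_{\ge2}$ onto
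$m$ fixed coordinates. The resulting point measure converges in total variation
to the Poisson point measure on $[0,1]^m\times\{2,3,\ldots\}$ whose intensity at
mark $r$ is
\[\lambda_r\,\e^m|z|^{\e-1}\d z,\qquad
\lambda_r=\frac{\e^{\frac12-c}}{\sqrt{2\pi}}\cdot\frac{\Gamma(r+1-\e)}{r!}.\]
In particular, $(K^{(r)})_{r\ge2}$ converges to a sequence of independent
$\Pois(\lambda_r)$ variables.
\end{enumerate}
\end{theorem}

The constant $2.49$ in (ii) is not claimed to be sharp.

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

We first replace the sample by two independent Poisson processes, one supplying
the dominated points and the other the dominating ones. Given the first process,
the counts are independent Poisson variables with random parameters $\Lambda_r$.
The question is then whether $\Lambda_r-\mu_r$ is small compared with
$\sqrt{\mu_r}$. The first Wiener--It\^o chaos of $\Lambda_r$ decides this. At the
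relevant threshold, it is asymptotically stable for $r=1$ and Gaussian for
$r\ge2$. Dimensions in which the replacement is unavailable are handled by
separate arguments.

From now on, $d=d_n$, $L=\log n$, $Q=[0,1]^d$, $\lambda=n^22^{-d}$, and $n$ is
large. Integrals in $x,x',y$ are over $Q$ unless indicated otherwise. We write
$x\wedge x'$ for the coordinatewise minimum and $\bar x=(1,\ldots,1)-x$.
Constants $C$ do not depend on $n$ or $d$, and may depend on $r$ only when $r$
is fixed.

The image of $n\d x$ under $x\mapsto n|x|$, and also under $x\mapsto n|\bar x|$,
has the nonincreasing density
\[\varphi(t)=\frac{(\log(n/t))^{d-1}}{(d-1)!}\one\{t<n\},\qquad t>0.\]
For $d\ge2$ and $0<\ell<n$,
\begin{equation}\label{eq:phi}
\frac{\varphi(\ell t)}{\varphi(\ell)}
=\Bigl(1-\frac{\log t}{\log(n/\ell)}\Bigr)_+^{d-1}\le t^{-(d-1)/\log(n/\ell)}.
\end{equation}
Put $\kappa=\varphi(1)$, and note that $\mu_r=\int_0^\infty p_r(t)\varphi(t)\d t$.
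If $L\le d\le2.9L$ and $r\ge2$ is fixed, then Stirling's formula, \eqref{eq:phi}
and dominated convergence give
\begin{equation}\label{eq:kappa}
\kappa\sim\frac dL\cdot\frac{(\e L/d)^d}{\sqrt{2\pi d}},\qquad
\mu_r\sim\kappa\,\frac{\Gamma(r+1-d/L)}{r!}.
\end{equation}

Let $\eta$ and $\eta'$ be independent Poisson processes on $Q$ of intensity $n$.
Let $D(x)$ be the number of points $y\ne x$ of $\eta$ with $y\preceq x$, and
define
\[\widetilde\Xi=\sum_{x\in\eta'}\delta_{(x,D(x))}\one\{D(x)\ge1\},\qquad
\Lambda_r=n\int\one\{D(x)=r\}\d x.\]
Given $\eta$, the counts $\widetilde K^{(r)}=\widetilde\Xi(Q\times\{r\})$ are
independent with laws $\Pois(\Lambda_r)$. Moreover, $\E\Lambda_r=\mu_r$.

\begin{lemma}\label{le:dec}
If $d\ge2.19L$, then $\tv(\Xi,\widetilde\Xi)\le Cn^{-1/100}$.
\end{lemma}

\begin{proof}
Extend the sample to an infinite sequence, and let $M\sim\Pois(n)$ be
independent of it. The marked measures built from the first $n$ and the first
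$M$ points agree unless one of the $|M-n|$ surplus points is comparable with
another of the first $\max(M,n)$ points. This has probability at most
\[2^{1-d}\,\E\bigl(|M-n|\max(M,n)\bigr)\le4n^{3/2}2^{-d}.\]
At this cost, we may replace the sample by any Poisson process of intensity $n$.
We choose
\[\zeta=\eta'|_H+\eta|_{Q\setminus H},\qquad H=\{x\in Q\colon|x|>|\bar x|\}.\]
Call a pair $y\preceq x$ of distinct points of $\eta+\eta'$ exceptional if
$x\notin H$ or $y\in H$. The expected number of exceptional pairs is at most
\[4n^2\int\min(|x|,|\bar x|)\d x\le4n^2\int\sqrt{|x||\bar x|}\d x=4n^2(\pi/8)^d.\]
If there are none, the comparable pairs of $\zeta$ are exactly the pairs
$y\preceq x$ with $y\in\eta$ and $x\in\eta'$. The marked measure built from
$\zeta$ then equals $\widetilde\Xi$. The claim follows since $2.19\log2>1.51$
and $2.19\log(8/\pi)>2.01$.
\end{proof}

We use two standard facts about Poisson mixtures.

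\begin{lemma}\label{le:mix}\
\begin{enumerate}[(i)]
\item For every finite set $\mathcal I\subset\N$,
\[\tv\bigl((\widetilde K^{(r)})_{r\in\mathcal I},(Z_r)_{r\in\mathcal I}\bigr)
\le\E\Bigl(\sum_{r\in\mathcal I}\frac{(\Lambda_r-\mu_r)^2}{\mu_r}\Bigr)^{1/2}.\]
\item Let $T_n$ be mixed Poisson with parameter $\Theta_n$. If $m_n\to\infty$
and $(\Theta_n-m_n)/\sqrt{m_n}\xrightarrow dY$, then
$\tv(T_n,\Pois(m_n))\to\tv(G+Y,G)$, with $G$ and $Y$ independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\eta$, the Hellinger affinity of the two laws in (i) is $\e^{-h/2}$,
where $h=\sum_{r\in\mathcal I}(\sqrt{\Lambda_r}-\sqrt{\mu_r})^2$. Their distance
is therefore at most $\sqrt{1-\e^{-h}}\le\sqrt h$, which implies (i).

For (ii), let $V$ be an independent uniform variable on $[0,1]$. Adding $V$
preserves the distance between integer-valued variables. If $w_n\to w$, then, by
Stirling's formula and Scheff\'e's lemma, the density of
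$(\Pois(m_n+w_n\sqrt{m_n})+V-m_n)/\sqrt{m_n}$ converges in $L^1$ to that of
$G+w$. By Skorokhod's representation and dominated convergence,
$(T_n+V-m_n)/\sqrt{m_n}$ converges to $G+Y$ in total variation. Comparing with
the case $w_n=0$ proves (ii).
\end{proof}

For $f\colon\N_0\to\R$ of at most linear growth, set
$\Lambda[f]=n\int f(D(x))\d x$ and $F=\sum_kf(k)p_k$. We use the abbreviations
\[a=n|x|,\qquad a'=n|x'|,\qquad b=n|x\wedge x'|,\qquad\rho=b/\sqrt{aa'}\le1.\]
The Wiener--It\^o expansion \cite[Theorem~18.10]{LP18} represents a centered
square-integrable function of $\eta$ as an orthogonal sum of multiple integrals.
The $k$th kernel is $1/k!$ times the expected $k$th difference of the function
under the addition of points $y_1,\ldots,y_k$. For $\Lambda[f]$, this expected
difference is $n\int\one\{y_1,\ldots,y_k\preceq x\}F^{(k)}(a)\d x$. Thus the
$k$th term has variance
\[V_k[f]=\frac{n^2}{k!}\iint b^kF^{(k)}(a)F^{(k)}(a')\d x\d x'.\]
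The same expansion for a single $x$ gives
$\sum_{k\ge1}a^kF^{(k)}(a)^2/k!=\Var f(D(x))$. Hence, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:tail}
\sum_{k\ge j}V_k[f]\le n^2\iint\rho^j
\sqrt{\E f(D(x))^2\,\E f(D(x'))^2}\d x\d x',\qquad j\ge1.
\end{equation}
Integration one coordinate at a time also gives
\begin{equation}\label{eq:int}
n^2\iint\rho^j(aa')^{q-1}\d x\d x'=n^{2q}\bigl(q(q+j/2)\bigr)^{-d},\qquad q>0.
\end{equation}

We begin with $\Lambda_1$ and with $\Lambda_+=\sum_{r\ge1}\Lambda_r$, whose mean
we denote by $\mu_+$. The stable limit below was found in \cite{BIJM26}, and
belongs to the theory of sums of random exponentials \cite{BBM05}. We include a
short proof that also gives the bound we need.

\begin{lemma}\label{le:one}
Let $2.2L\le d\le3L$, and let $(\Lambda,\mu)$ be either $(\Lambda_1,\mu_1)$ or
$(\Lambda_+,\mu_+)$. Then $\mu\sim\lambda$, and $U=(\Lambda-\mu)/\sqrt\lambda$
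has the following properties.
\begin{enumerate}[(i)]
\item If $d-\da\to-\infty$, then $|U|\xrightarrow p\infty$.
\item If $d-\da\to c$, then $U\xrightarrow dY_c$.
\item If $d\ge\da$, then $\E|U|\le C(\e^{-(d-\da)/5}+n^{-1/200})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu_1\le\mu_+\le\lambda$. Since $1-\e^{-a}\le a^{1/5}$,
\[\lambda-\mu_1\le n\int a^{6/5}\d x=\lambda\,n^{1/5}(1.1)^{-d}=o(\lambda).\]

Let $S=n\int D(x)\d x=\sum_{y\in\eta}n|\bar y|$, so that $\E S=\lambda$. In both
cases, $S-\Lambda=\Lambda[f]$ with $f(0)=f(1)=0$ and $0\le f(k)\le k$. Then
$f(k)^2\le2k(k-1)$, whence $\E f(D(x))^2\le2a^2$. By \eqref{eq:tail} and
\eqref{eq:int} with $j=1$, $q=2$,
\[\Var(S-\Lambda)\le2n^45^{-d}\le2\lambda n^{-1/100}.\]
It is therefore enough to consider $U'=(S-\lambda)/\sqrt\lambda$.

Put $\ell=\sqrt\lambda=n\e^{-ud}$. The variable $U'$ is centered compound
Poisson with L\'evy density $\ell\varphi(\ell t)$. By Stirling's formula,
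\[A:=\ell\varphi(\ell)\sim\frac{n\e^{-d/\gamma_1}}{u\sqrt{2\pi d}}
=\frac{\e^{-(d-\da)/\gamma_1}}{u\sqrt{2\pi d/L}}.\]
By \eqref{eq:phi}, $\ell\varphi(\ell t)/A$ tends to $t^{-1/u}$ and is bounded by
$t^{-2.8}+t^{-2.9}$. Consequently,
\[A^{-1}\log\E\e^{\mathrm i\theta U'}\to
\int_0^\infty\bigl(\e^{\mathrm i\theta t}-1-\mathrm i\theta t\bigr)t^{-1/u}\d t.\]
This proves (ii). In case (i), $A\to\infty$, so the characteristic function of
$U'$ tends to zero at every $\theta\ne0$. Integrating against the standard
normal density gives $\E\exp(-(U')^2/2)\to0$, as required. Finally, estimating
the jumps below $1$ in $L^2$ and the others in $L^1$ gives
$\E|U'|\le C(\sqrt A+A)$. Since $2\gamma_1<5$, (iii) follows.
\end{proof}

For $r\ge2$, write $\Lambda_r-\mu_r=I_r+J_r$, where $I_r$ is the first chaos:
\[I_r=\int h_r(y)\,\bigl(\eta(\mathrm dy)-n\d y\bigr),\qquad
h_r(y)=n\int_{x\succeq y}p_r'(a)\d x.\]
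Note that the interval $[0.3,1.48]$ contains $s_*$, and contains $s_n$ whenever
$L\le d\le2.2L$.

\begin{lemma}\label{le:var}
Uniformly in $s\in[0.3,1.48]$ and $r\ge2$,
\begin{equation}\label{eq:var}
\Var I_r\le Cd^{-1}W(s)\,r^{-2s-1},\qquad
\Var J_r\le C(5/6)^dW(s)\,r^{-2s-1/2}.
\end{equation}
If $L\le d\le2.2L$, then $\Cov(I_r,I_{r'})\sim\sigma_r\sigma_{r'}$ for fixed
$r,r'\ge2$.
\end{lemma}

\begin{proof}
Put $q=s+\frac12$. For $j=1,2$, consider the probability measure on $Q^2$ with
density proportional to $n^2\rho^j(aa')^{q-1}$. By \eqref{eq:int}, the
normalizing constant is $W(s)$ for $j=1$, and at most $(5/6)^dW(s)$ for $j=2$.
Under this measure, $(\log a-L,\log a'-L)$ is a sum of $d$ independent copies of
a vector $(\xi,\xi')$ with density
\[q(q+j/2)\exp\bigl(q(\xi+\xi')-j|\xi-\xi'|/2\bigr),\qquad\xi,\xi'\le0.\]
Let $g_j$ be the density of $(\log a,\log a')$. Convolution does not increase
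the maximum of a density, so $g_2\le C$.

For $j=1$, the variables $-2\max(\xi,\xi')$ and $|\xi-\xi'|$ are independent and
exponential, with rates $s+\frac12$ and $s+1$, and the sign of $\xi-\xi'$ is an
independent fair sign. It follows that $\E\xi=\E\xi'=-1/\gamma(s)$ and that the
covariance matrix has determinant $\Delta(s)$.

We now use the following local limit theorem \cite{BG24}. For i.i.d.\ centered
vectors in $\R^2$ with identity covariance, bounded density and finite third
absolute moment, the density of the normalized sum of $d$ terms is uniformly
within $C/\sqrt d$ of the standard normal density. Here $C$ depends only on
bounds for the density and the third moment. After standardizing $(\xi,\xi')$,
such bounds hold uniformly in $s\in[0.3,1.48]$. Hence $g_1\le C/d$. If $s=s_n$,
then $(\log a,\log a')$ is centered, and so
\begin{equation}\label{eq:llt}
2\pi d\sqrt{\Delta(s_n)}\,g_1\to1\quad\text{pointwise}.
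\end{equation}

Changing measure in
$\Cov(I_r,I_{r'})=n^2\iint b\,p_r'(a)p_{r'}'(a')\d x\d x'$ and in
\eqref{eq:tail}, we obtain
\begin{gather}
\Cov(I_r,I_{r'})=W(s)\int_0^\infty\!\!\int_0^\infty
p_r'(t)p_{r'}'(t')(tt')^{-s}g_1(\log t,\log t')\d t\d t',\label{eq:cov}\\
\Var J_r\le C(5/6)^dW(s)\Bigl(\int_0^\infty\sqrt{p_r(t)}\,t^{-q}\d t\Bigr)^2.\notag
\end{gather}
Let $T\sim\mathsf{Gamma}(r-s,1)$. Since $p_r'(t)=(r-t)p_r(t)/t$,
\[\int_0^\infty p_r'(t)t^{-s}\d t=\frac{s\Gamma(r-s)}{r!},\qquad
\int_0^\infty|p_r'(t)|t^{-s}\d t=\frac{\Gamma(r-s)}{r!}\E|r-T|\le Cr^{-s-1/2}.\]
Also, by Stirling's formula and $q\le1.98$,
\[\int_0^\infty\sqrt{p_r(t)}\,t^{-q}\d t
=\frac{2^{r/2+1-q}\,\Gamma(r/2+1-q)}{\sqrt{r!}}\le Cr^{1/4-q}.\]
These bounds prove \eqref{eq:var}. The last assertion follows from
\eqref{eq:llt} and \eqref{eq:cov} by dominated convergence, along any
subsequence on which $s_n$ converges.
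\end{proof}

\begin{lemma}\label{le:clt}
If $L\le d\le2.2L$, then
$\bigl((\Lambda_r-\mu_r)/\sigma_r\bigr)_{r\ge2}\xrightarrow d(G,G,\ldots)$.
\end{lemma}

\begin{proof}
Take $s=s_n$. By Lemma~\ref{le:var}, both $J_r/\sigma_r$ and
$I_r/\sigma_r-I_2/\sigma_2$ tend to zero in $L^2$. By the formula for the
characteristic function of a compensated Poisson integral, it remains to check
the Lyapunov condition $n\int|h_2(y)|^3\d y=o(v^{3/2})$.

Since $|p_2'(t)|\le Ct^{s-1}$ for all $t>0$, we have
$|h_2(y)|\le Cn^s\prod_{k=1}^d\bigl((1-y_k^s)/s\bigr)$, where $y_k$ are the
coordinates of $y$. Furthermore,
\[\int_0^1\Bigl(\frac{1-t^s}s\Bigr)^3\d t=\frac1{(s+1)(s+\frac12)(s+\frac13)}.\]
Therefore
\begin{equation}\label{eq:lyap}
v^{-3}\Bigl(n\int|h_2(y)|^3\d y\Bigr)^2\le\frac{Cd^3}n
\biggl(\frac{(s+1)(s+\frac12)}{(s+\frac13)^2}\biggr)^d.
\end{equation}
The trapezoidal bound for the convex function $t\mapsto1/(s+t)$ gives
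\[\log\frac{s+1}{s+\frac12}+2\log\frac{s+\frac12}{s+\frac13}
\le\frac1{2\gamma(s)}+\frac16\Bigl(\frac1{s+\frac13}+\frac1{s+\frac12}\Bigr)
<\frac1{\gamma(s)}.\]
The last inequality is equivalent to $12s^2+5s>1$, so it holds with a uniform
gap on $[0.3,1.48]$. As $n=\e^{d/\gamma(s)}$, the right-hand side of
\eqref{eq:lyap} tends to zero.
\end{proof}

The threshold $\db$ arises from comparing $v$ with $\kappa$.

\begin{lemma}\label{le:thr}
Let $L\le d\le2.2L$. If $d-\db\to-\infty$, then $v/\kappa\to\infty$. If $d-\db$
is bounded, then $W(s_n)\sim W(s_*)$ and
\[\frac v\kappa\sim\frac{\omega^{-(d-\db)}}{\sqrt{2\pi\gamma_2^3\Delta(s_*)}}.\]
\end{lemma}

\begin{proof}
Write $\beta=d/L$, and let $s=s(\beta)$ solve $\gamma(s)=\beta$. By
\eqref{eq:kappa},
\[\frac v\kappa\sim\frac{\e^{L\psi(\beta)}}{\sqrt{2\pi\beta^3\Delta(s)L}},\qquad
\psi(\beta)=2s+1-\beta\log\bigl((s+\tfrac12)(s+1)\bigr)+\beta\log\beta-\beta.\]
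The partial derivative in $s$ of the last expression is $2-2\beta/\gamma(s)=0$.
Using $\beta=\gamma(s)$, we find
\[\psi(\beta)=\beta\Bigl(\frac{2s+1}{2s+2}-\log\bigl(s+\tfrac34\bigr)\Bigr),\qquad
\psi'(\beta)=-\log\bigl(s+\tfrac34\bigr).\]
Thus $\psi$ is decreasing on $[1,2.2]$, with $\psi(\gamma_2)=0$ and
$\psi'(\gamma_2)=-\log\omega$. For bounded $c$, Taylor's formula gives
\[L\psi\bigl((\db+c)/L\bigr)=\tfrac12\log L-c\log\omega+o(1).\]
Together with the monotonicity of $\psi$, this proves both assertions about
$v/\kappa$. Finally, $(\log W)'(s_n)=0$ and $(\log W)''=O(L)$. If $d-\db$ is
bounded, then $s_n-s_*=O(L^{-1}\log L)$, and so $W(s_*)/W(s_n)\to1$.
\end{proof}

\begin{lemma}\label{le:sum}
If $\db\le d\le3L$ and $R=\lfloor n^{1/3}\rfloor$, then
\[\sum_{r=2}^R\frac{\Var\Lambda_r}{\mu_r}\le C\,(0.93)^{d-\db},\qquad
\sum_{r>R}\mu_r\le Cn^{-1/100}.\]
\end{lemma}

\begin{proof}
For large $n$ we have $d\ge2.19L$. Since $\sum_rr(r-1)\mu_r=n^33^{-d}$, the
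second sum is at most $Cn^{7/3}3^{-d}\le Cn^{-1/100}$.

Let $2\le r\le R$. Then $(5/6)^dr^{1/2}\le C/L$, and
$\mu_r\ge\varphi(r)\int_0^rp_r(t)\d t\ge\varphi(r)/C$. By \eqref{eq:var} with
$s=s_*>1.47$,
\[\frac{\Var\Lambda_r}{\mu_r}\le Cr^{-3.9}B_r(d),\qquad
B_r(d)=\frac{W(s_*)}{L\varphi(r)}.\]
With $n$ fixed and $d\le3L$,
\[\frac{B_r(d+1)}{B_r(d)}=\frac d{(s_*+\frac12)(s_*+1)\log(n/r)}
\le\frac{4.5}{4.86}<0.93.\]
It thus suffices to bound $B_r(d_0)$ for $d_0=\lceil\db\rceil\le2.2L$. By
concavity, $\log(1-z)\ge-3z\log\frac32$ on $[0,\frac13]$. Hence, in dimension
$d_0$,
\[\varphi(r)=\kappa\Bigl(1-\frac{\log r}L\Bigr)^{d_0-1}\ge\kappa r^{-2.7}.\]
In the same dimension, $W(s_*)/(L\kappa)\le C$ by Lemma~\ref{le:thr}. Therefore
$B_r(d_0)\le Cr^{2.7}$, and the claim follows from $\sum_rr^{-1.2}<\infty$.
\end{proof}

The final lemma replaces Lemma~\ref{le:dec} in lower dimensions. Its first step
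is the analogue of identity (3.8) in \cite{BIJM26}.

\begin{lemma}\label{le:low}
Let $\eta=\sum_{i\le M}\delta_{X_i}$, where $M\sim\Pois(n)$ is independent of
$(X_i)_{i\ge1}$. If $L\le d\le2.2L$ and $r\ge2$ is fixed, then
$\E|K^{(r)}-\Lambda_r|\le C\sqrt\kappa$.
\end{lemma}

\begin{proof}
Let $H_x=\one\{D(x)=r\}$, and let $\nabla_{x'}H_x$ be its increment when $x'$ is
added to $\eta$. Expanding the square and applying the Mecke formula gives
\[\E\bigl(K_{M,d}^{(r)}-\Lambda_r\bigr)^2
=\mu_r+n^2\iint\E(\nabla_{x'}H_x\,\nabla_xH_{x'})\d x\d x'=\mu_r.\]
Indeed, the product vanishes unless both $x'\preceq x$ and $x\preceq x'$. By
\eqref{eq:kappa}, $\mu_r\le C\kappa$.

When $X_j$ is added to $X_1,\ldots,X_{j-1}$, the count can change through $X_j$
itself, or through a point that dominates $X_j$ and now dominates $r$ or $r+1$
points in all. By exchangeability,
\[\E\bigl|K_{j,d}^{(r)}-K_{j-1,d}^{(r)}\bigr|
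\le\frac{r+1}j\,\E\bigl(K_{j,d}^{(r)}+K_{j,d}^{(r+1)}\bigr).\]
The right-hand side never exceeds $r+1$. For $|j-n|\le n/2$, it is at most
$C\kappa/n$, because \eqref{eq:phi} gives
\[\E K_{j,d}^{(r)}=j\binom{j-1}r\int|x|^r(1-|x|)^{j-1-r}\d x
\le C\int_0^\infty t^r\e^{-t/3}\varphi(t)\d t\le C\kappa,\]
and likewise for $r+1$. Summing the increments between $n$ and $M$, we get
\[\E\bigl|K_{M,d}^{(r)}-K^{(r)}\bigr|\le\frac{C\kappa}{\sqrt n}
+(r+1)\,\E\bigl(|M-n|\one\{|M-n|>n/2\}\bigr).\]
The last term tends to zero, and $1\le\kappa\le\e^L=n$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
In case (i), Lemma~\ref{le:thr} gives $\sqrt\kappa=o(\sigma_r)$. The joint
convergence then follows from Lemmas~\ref{le:clt} and~\ref{le:low}. In
particular, $|K^{(r)}-\mu_r|/\sqrt{\mu_r}\xrightarrow p\infty$, whereas
$(Z_r-\mu_r)/\sqrt{\mu_r}$ is tight. Hence $\tv(K^{(r)},Z_r)\to1$.

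In the other two cases, Lemma~\ref{le:dec} allows us to work with
$\widetilde K^{(r)}$. In case (ii), \eqref{eq:kappa} and Lemma~\ref{le:thr} give
$\mu_r\to\infty$ and $\sigma_r^2/\mu_r\to\tau_r^2$. By Lemma~\ref{le:clt},
\[\bigl((\Lambda_r-\mu_r)/\sqrt{\mu_r}\bigr)_{r\ge2}\xrightarrow d(\tau_rG)_{r\ge2}.\]
Since $\Lambda_r/\mu_r\xrightarrow p1$, the conditional law, given $\eta$, of
any finitely many of the variables $(\widetilde K^{(r)}-\Lambda_r)/\sqrt{\mu_r}$
converges in probability to the standard normal law. This proves the joint
convergence. Lemma~\ref{le:mix}(ii) gives the limit of the distance.

For (iii), first let $d\le3L$. Apply Lemma~\ref{le:mix}(i) to $2\le r\le R$, and
Markov's inequality to the counts with $r>R$. This yields
\begin{equation}\label{eq:two}
\tv\bigl((\widetilde K^{(r)})_{r\ge2},(Z_r)_{r\ge2}\bigr)
\le\Bigl(\sum_{r=2}^R\frac{\Var\Lambda_r}{\mu_r}\Bigr)^{1/2}+2\sum_{r>R}\mu_r,
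\end{equation}
and Lemma~\ref{le:sum} applies. If $d>3L$, then $N=Z=0$ outside an event of
probability at most $2\lambda\le2n^{-1/100}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
In (i)--(iii), we again use Lemma~\ref{le:dec}. The total count
$\widetilde N=\sum_r\widetilde K^{(r)}$ is mixed Poisson with parameter
$\Lambda_+$, so $\E(\widetilde N-\Lambda_+)^2=\mu_+$. In case (i),
Lemma~\ref{le:one} therefore gives
$|\widetilde N-\mu_+|/\sqrt{\mu_+}\xrightarrow p\infty$, and the distance tends
to one. Statement (ii) follows from Lemmas~\ref{le:one}(ii)
and~\ref{le:mix}(ii). The limit is positive because $Y_c$ is nondegenerate.

For (iii), the case $d>3L$ was just treated. For $d\le3L$, including $r=1$ in
\eqref{eq:two} adds at most $\E|\Lambda_1-\mu_1|/\sqrt{\mu_1}$ to the right-hand
side. Since $d-\db\ge L/4$, the claim follows from Lemmas~\ref{le:one}(iii)
and~\ref{le:sum}.

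Statement (iii) gives sufficiency in \eqref{eq:main}. For necessity, in view of
(i) and (ii), we only have to rule out subsequences with $1\le d\le2.2L$. We may
assume that $d$ is constant or tends to infinity. Consider
\[T=\sum_{r\ge1}rK^{(r)},\qquad T'=\sum_{r\ge1}rZ_r,\qquad w^2=n^33^{-d}.\]
In the present range, $w\to\infty$ and $\lambda=o(w^2)$. For $q=2.1$, we also
have
\begin{equation}\label{eq:q}
w^{-q}\,n\int a^q\d x=n^{1-q/2}\Bigl(\frac{3^{q/2}}{q+1}\Bigr)^d
\le n^{-0.05+2.2\cdot0.0222}\to0.
\end{equation}
The variable $T'$ is compound Poisson with mean $\lambda$ and variance
$w^2+\lambda$. Moreover, $\sum_rr^q\mu_r\le Cn\int(a+a^q)\d x=o(w^q)$. By
Lyapunov's condition, $(T'-\lambda)/w\xrightarrow dG$.

On the other hand, $T$ is the number of comparable pairs in the sample, and
$\E T=\lambda-n2^{-d}=\lambda+o(w)$. Its Hoeffding decomposition is
\[T-\E T=(n-1)\sum_{i=1}^n\bigl(|X_i|+|\bar X_i|-2^{1-d}\bigr)+T_2,\qquad
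\E T_2^2\le\lambda.\]
Each summand has variance $3^{-d}\chi_d$, where $\chi_d=2+2^{1-d}-4(3/4)^d$. By
\eqref{eq:q} and Lyapunov's theorem, $(T-\lambda)/w\xrightarrow d\sqrt\chi\,G$
with $\chi=\lim\chi_d$. Now $\chi_1=0$, and $\chi_d\to2$ as $d\to\infty$. For
$d\ge2$, the integer $4^d\chi_d$ is congruent to $4$ modulo $8$, so
$\chi_d\ne1$. Thus $\chi\ne1$ in every case, and $\tv(T,T')$ does not tend to
zero.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}

The approximation statements follow from a Palm coupling for $\widetilde\Xi$.
For the converse in (i), we find a small cluster of atoms that occurs in
$\widetilde\Xi$ with probability bounded away from zero, and in $\Pi$ with
probability tending to zero.

Let $\|\cdot\|$ be the total variation norm of a signed measure. We use the
following bound, which goes back to Barbour and Brown \cite{BB92}; see also
\cite[Theorem~3.1]{BSY22}. Let $\zeta$ be a point process on a locally compact
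second countable Hausdorff space, with finite intensity measure $\nu$. If, for
$\nu$-almost every $z$, it is coupled with a reduced Palm version $\zeta^z$ at
$z$, then
\begin{equation}\label{eq:BB}
\tv(\zeta,\Pi_\nu)\le2\int\E\|\zeta-\zeta^z\|\,\nu(\mathrm dz),
\end{equation}
where $\Pi_\nu$ is Poisson with intensity $\nu$. We also use the elementary
bound $\tv(\Pi_\nu,\Pi_{\nu'})\le\|\nu-\nu'\|$.

By \eqref{eq:kappa}, or by \cite[Lemma~4.1]{IJ26},
\begin{equation}\label{eq:crit}
\kappa\to\frac{\e^{\frac12-c}}{\sqrt{2\pi}}\qquad\text{if }d-\dc\to c.
\end{equation}
Since $\kappa$ decreases in $d$ for $d\ge L$, it tends to zero if
$d-\dc\to\infty$, and stays bounded away from zero if $L\le d\le\dc+O(1)$.

\begin{lemma}\label{le:palm}
For all $n$ and $d$,
\begin{align}
\tv(\widetilde\Xi,\Pi)&\le C\int_0^\infty\min(t,t^2)\varphi(t)\d t,\label{eq:palm1}\\
\tv(\widetilde\Xi_{\ge2},\Pi_{\ge2})&\le C\bigl(n^5(2/15)^d+n^46^{-d}\bigr).\label{eq:palm2}
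\end{align}
\end{lemma}

\begin{proof}
The point measures $\widetilde\Xi$ and $\Pi$ have the same intensity. By the
Mecke formula for $\eta'$, the reduced Palm law of $\widetilde\Xi$ at $(x,r)$ is
its conditional law given $D(x)=r$. We realize it by keeping $\eta'$ and
replacing the points of $\eta$ below $x$ by $r$ independent uniform points below
$x$. Let $\eta^+$ consist of all points of $\eta$ and the $r$ new points.

A point $x'\in\eta'$ contributes at most $2$ to the norm in \eqref{eq:BB}, and
contributes only if $\eta^+$ has a point below $x\wedge x'$. After restriction
to marks at least two, $\eta^+$ must also have another point below $x'$. The
expected number of such ordered pairs of points of $\eta^+$ is
\[ba'+b\,\frac{rb}a+\frac{rb}a\,a'+r(r-1)\frac{b^2}{a^2}.\]
Multiply by $p_r(a)$ and sum over $r\ge2$. Since $\sum_{r\ge2}p_r(a)\le a$ and
$\sum_{r\ge2}rp_r(a)\le\min(a,a^2)$, the result is at most $2baa'+2b^2$. Hence
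\[\tv(\widetilde\Xi_{\ge2},\Pi_{\ge2})\le8n^2\iint(baa'+b^2)\d x\d x',\]
and \eqref{eq:palm2} follows from \eqref{eq:int}.

For \eqref{eq:palm1}, let $B=\{y\in Q\colon n|\bar y|\le1\}$. Define
$\widetilde\Xi_B$ like $\widetilde\Xi$, with $\eta|_B$ in place of $\eta$, and
let $\Pi_B$ be Poisson with the same intensity as $\widetilde\Xi_B$. Then
\[\E\|\widetilde\Xi-\widetilde\Xi_B\|\le2n\int_{Q\setminus B}n|\bar y|\d y
=2\int_1^\infty t\varphi(t)\d t.\]
This quantity bounds both $\tv(\widetilde\Xi,\widetilde\Xi_B)$ and
$\tv(\Pi,\Pi_B)$.

Let $a_B$ and $b_B$ be the expected numbers of points of $\eta|_B$ below $x$ and
below $x\wedge x'$, respectively. In the analogous coupling for
$\widetilde\Xi_B$, a point $x'$ contributes with probability at most
$b_B+rb_B/a_B$. Summing against $p_r(a_B)$ gives at most $2b_B$. Therefore
\[\tv(\widetilde\Xi_B,\Pi_B)\le8n^2\iint b_B\d x\d x'
=8n\int_B(n|\bar y|)^2\d y=8\int_0^1t^2\varphi(t)\d t.\qedhere\]
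\end{proof}

\begin{lemma}\label{le:cluster}
If $2.46L\le d\le\dc+O(1)$, then $\liminf\tv(\widetilde\Xi,\Pi)>0$.
\end{lemma}

\begin{proof}
Call $x\in Q$ light if $n|x|\le n^{-1/20}$. For fixed $k$, let $\mathcal E_k$ be
the set of point measures having $k$ distinct atoms at light locations
$x_1,\ldots,x_k$ with
\begin{equation}\label{eq:cl}
n\,|\overline{x_1\wedge\cdots\wedge x_k}|\le2.
\end{equation}
The maximum of $k$ independent uniform variables has moment $k$ of order $1-k$.
By Markov's inequality, the tuples satisfying \eqref{eq:cl} thus have volume at
most $(2/n)^{k-1}k^d$. At light locations, the intensity of $\Pi$, summed over
the marks, is at most $n^{19/20}$. As $d\le3L$,
\[\P\{\Pi\in\mathcal E_k\}\le2^kn^{1-k/20+3\log k}.\]
We fix $k$ so large that this tends to zero.

Let $B'=\{y\in Q\colon1\le n|\bar y|\le2\}$. Its volume is at least
$\varphi(2)/n\ge\kappa/(Cn)$. Moreover,
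\[n^2\iint\one\{y\in B',\ y\preceq x,\ x\text{ not light}\}\d x\d y
\le n^{4.05}\iint_{y\preceq x}|\bar y||x|\d x\d y=n^{4.05}(5/24)^d.\]
The right-hand side is $o(\kappa)$ by \eqref{eq:kappa}. Indeed, the concave
function $\beta(1-\log\beta)-4+\beta\log\frac{24}5$ exceeds $0.1$ at
$\beta=2.46$ and at $\beta=\e$, and hence between them.

Let $B''$ consist of those $y\in B'$ for which the light points above $y$ have
volume at least $1/(2n)$. Above each point of $B'\setminus B''$, the points that
are not light have volume at least $1/(2n)$. Hence $B'\setminus B''$ has volume
$o(\kappa/n)$. Since $\kappa$ is bounded away from zero, so is the probability
that $\eta$ has a point $y\in B''$. Given $\eta$ and such a point, $\eta'$ has
at least $k$ light points above $y$ with probability at least
$\P\{\Pois(1/2)\ge k\}$. These points carry atoms of $\widetilde\Xi$ and satisfy
\eqref{eq:cl}. Thus $\liminf\P\{\widetilde\Xi\in\mathcal E_k\}>0$.
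\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Suppose that $d-\dc\to\infty$. If $d\le2.9L$, the integral in \eqref{eq:palm1}
is at most $C\kappa\to0$ by \eqref{eq:phi}. If $d>2.9L$, it is at most
$\lambda\to0$. With Lemma~\ref{le:dec}, this gives $\tv(\Xi,\Pi)\to0$.

Conversely, if $\tv(\Xi,\Pi)\to0$, then Theorem~\ref{thm:1} implies $d\ge2.46L$
for large $n$. Lemmas~\ref{le:dec} and~\ref{le:cluster} then exclude every
subsequence on which $d-\dc$ is bounded above. This proves (i).

Statement (ii) follows from Lemma~\ref{le:dec} and \eqref{eq:palm2}, since
$2.49\log\frac{15}2>5$ and $2.49\log6>4$.

By (ii), statement (iii) reduces to the $L^1$ convergence of the projected
intensities of $\Pi_{\ge2}$. Let $\varphi_m$ be the density $\varphi$ in
dimension $d-m$. At $(z,r)$ with $|z|>0$, the projected intensity equals
\[\int_0^\infty p_r(|z|t)\varphi_m(t)\d t\to
\frac{\e^{\frac12-c+m}}{\sqrt{2\pi}}\int_0^\infty p_r(|z|t)\,t^{-\e}\d t
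=\lambda_r\,\e^m|z|^{\e-1},\]
by \eqref{eq:phi}, \eqref{eq:crit} and dominated convergence. Since
$\sum_{r\ge2}p_r(t)\le\min(1,t^2)$, the same argument gives
$\sum_{r\ge2}\mu_r\to\sum_{r\ge2}\lambda_r<\infty$. The total masses therefore
converge as well, and Scheff\'e's lemma completes the proof.
\end{proof}

\end{document}
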